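\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Wide Deep Equilibrium Models as Gaussian Processes:\\ A Proof by Clamping One Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep equilibrium model (DEQ) applies one weight matrix infinitely many times. Gao, Huo, Liu and Gao proved that a randomly initialized DEQ tends to a Gaussian process as its width grows. Their proof, like the other proofs known to us, unrolls the network, tracks the dependence created by each reuse of the matrix, and then passes to infinite depth. We give a short proof that works at the equilibrium itself. Clamp the pre-activation of one neuron at a level $t$ and let the other neurons settle. A single inequality shows that the true pre-activation is at most $t$ exactly when the signal arriving at the clamped neuron is at most $t$. Given the incoming weights of the other neurons, this signal is Gaussian, and symmetry between neurons then identifies the limiting kernel. The proof covers every $1$-Lipschitz activation and all inputs, and it enlarges the range of the weight scale from $2\sqrt2\sigma_w<1$ to $2\sigma_w<1$. We also recover the commutation of the depth and width limits, and determine when the limiting kernel is strictly positive definite on the sphere.
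\end{abstract}

\section{Introduction}

A randomly initialized network of fixed depth tends to a Gaussian process as its layers widen \cite{neal,lee,matthews}. This is the Neural Network and Gaussian Process (NNGP) correspondence. When every layer has its own weights, the explanation is simple. The incoming weights of a neuron are independent of the vector they multiply, so the pre-activation is conditionally Gaussian.

That independence is missing in a deep equilibrium model (DEQ) \cite{bai}. The hidden state solves $h=\phi(Wh+Ux)$, so $W$ multiplies a vector that depends on all of $W$. Gao, Huo, Liu and Gao \cite[Theorem~4.4]{gao} showed that the correspondence holds nevertheless. They first treat networks of finite depth with shared weights, using the master theorem of Tensor Programs \cite{yang}, and then exchange the limits of depth and width. Most of the work lies in the first step.

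In this paper we prove their theorem without either step. We restore independence by clamping one neuron, and we show that the clamped network decides exactly whether the true pre-activation lies below the clamping level. The argument needs no conditional law for a reused matrix, no orthogonalization or pseudo-inverse, no covering argument, and no law of large numbers or concentration inequality for the hidden state. Besides textbook facts on weak convergence, it quotes only the norm bound for a Gaussian matrix, which earlier proofs also use to construct the equilibrium. Appendix~\ref{app:main} contains the whole proof, including all of its lemmas. The later appendices prove complements on which it does not depend.

\section{Related Works}

The standard tool for a reused Gaussian matrix is the conditioning technique of Bolthausen \cite{bolthausen} and of Bayati and Montanari \cite{bayati}. It underlies \cite{yang} and \cite[Appendix~B]{gao}. One computes the law of $W$ given all earlier products $Wh^1,\dots,Wh^\ell$, controls pseudo-inverses of Gram matrices, and proves a law of large numbers by induction on the layer. Agazzi, Mosig Garc\'ia and Trevisan \cite{agazzi} make this induction quantitative, after a reduction to nondegenerate programs. Reeves \cite{reeves} gives a direct coupling, built by orthogonalizing the iterates of a comparison process. These results concern finitely many multiplications by $W$, and a further argument is needed to reach an equilibrium.

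For DEQs, the infinite-width kernels were studied by Feng and Kolter \cite{fengkolter}. The closest alternative to the proof in \cite{gao} is due to Ling et al.\ \cite{ling} for ReLU, and was extended by Truong \cite{truong} to activations with two bounded derivatives. They compare the equilibrium with a finite-depth network, that network with its population kernel, and that kernel with its infinite-depth limit. The middle comparison applies Gram--Schmidt to the hidden states and uses concentration estimates for the resulting tall Gaussian matrix. This route yields finite-width bounds, which we do not pursue. Equilibria of random Lotka--Volterra systems have likewise been analyzed through an approximating iteration \cite{akjouj}.

Our proof is a form of the cavity method \cite{mpv,talagrand}, from which we take the removal of one site and the use of symmetry between sites. Feng, Shcherbina and Tirozzi \cite{fst} treat one neuron's trajectory as a prescribed input in a linear asymmetric network, and Bao, Han and Xu \cite{bao} develop a leave-one-out analysis of nonlinear iterations. Such arguments have to estimate the feedback of the removed site on itself. We avoid that estimate by a device from monotone estimation, where the position of a root relative to $t$ is read off from a sign at $t$ \cite{huber,durot}. The strong monotonicity that makes the device available is used in \cite{winston} to prove that DEQs are well posed. Our contribution is to combine these ideas into a direct proof, which we have not seen elsewhere.

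\section{Preliminary and Overview of Results}

We study the model of \cite{gao}, with the matrices transposed so that row $i$ holds the incoming weights of neuron $i$. For $x\in\R^{n_{in}}$, let
\begin{equation}\label{eq:deq}
h^0(x)=0,\qquad h^\ell(x)=\phi\big(Wh^{\ell-1}(x)+Ux\big),\qquad f_\theta(x)=Vh^*(x),
\end{equation}
where $h^*(x)=\lim_{\ell\to\infty}h^\ell(x)$ and $\phi$ acts entrywise. The matrices $U\in\R^{n\times n_{in}}$, $W\in\R^{n\times n}$ and $V\in\R^{n_{out}\times n}$ have independent entries
\[
U_{ij}\sim\N(0,\sigma_u^2/n_{in}),\qquad W_{ij}\sim\N(0,\sigma_w^2/n),\qquad V_{ij}\sim\N(0,\sigma_v^2/n),
\]
with $\sigma_u,\sigma_w,\sigma_v>0$. Throughout the paper we assume that
\begin{equation}\label{eq:assume}
\phi\text{ is $1$-Lipschitz}\qquad\text{and}\qquad 2\sigma_w<1 .
\end{equation}
We write $\norm{\cdot}$ for the Euclidean or operator norm and $\norm{\cdot}_F$ for the Frobenius norm. The letter $K$ denotes deterministic constants that do not depend on $n$.

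Fix $\gamma\in(2\sigma_w,1)$. Call a pair $(W,U)$ \emph{stable} if $\norm{W}\le\gamma$ and $\norm{U}\le2\sigma_u\sqrt n$, and let $\cE_n$ be the event that the random pair is stable. The following fact is standard.

\begin{proposition}\label{prop:posed}
There is $c>0$ such that $\P(\cE_n)\ge1-2e^{-cn}$ for large $n$. On $\cE_n$, for every $x$, the equation
\begin{equation}\label{eq:z}
z=W\phi(z)+Ux
\end{equation}
has a unique solution $z(x)$, and $h^*(x)=\phi(z(x))$. Moreover $\norm{h^*(x)}\le K\sqrt n$, with $K$ depending on $x$, and $\norm{h^\ell(x)-h^*(x)}\le\gamma^\ell\norm{h^*(x)}$.
\end{proposition}

Off $\cE_n$ the iteration may diverge, and there we set $z(x)=0$ and $h^*(x)=\phi(0)$. Any other convention gives the same limits. The first question concerns the law of a single pre-activation.
\begin{quote}
\textit{Q1: Can the law of one neuron be computed from \eqref{eq:z} alone, without unrolling the network?}
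\end{quote}
It can. Lemma~\ref{lem:clamp} expresses the event $\{z_1\le t\}$ through a network that does not use the first rows of $W$ and $U$. Since the neurons are exchangeable, one neuron is enough to find the kernel.

\begin{theorem}[Informal Version of Theorem~\ref{thm:main}]
At large width, the outputs of $f_\theta$ are asymptotically independent centered Gaussian processes. Their kernel is, up to scale, the limit $\Sigma^*$ of the finite-depth kernels.
\end{theorem}

The proof produces $\Sigma^*$ as the solution of a fixed-point equation. That equation also settles a second question.
\begin{quote}
\textit{Q2: For which inputs is the limiting covariance matrix nonsingular?}
\end{quote}

\begin{theorem}[Informal Version of Theorem~\ref{thm:pd}]
For non-polynomial $\phi$ and distinct unit inputs, the limiting covariance matrix is nonsingular, except when $\phi$ is odd and two inputs are antipodal.
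\end{theorem}

\section{Main Results}

Fix arbitrary inputs $x_1,\dots,x_m$ and let $X$ be the matrix with these columns. We identify a kernel with its $m\times m$ matrix on these inputs. Put $\Sigma^1=\sigma_u^2X^TX/n_{in}$, and for positive semidefinite $S$ define
\[
T(S)=\sigma_w^2\,\E\big[\phi(u)\phi(u)^T\big],\qquad u\sim\N(0,S+\Sigma^1).
\]
The finite-depth kernels of \cite[Corollary~4.2]{gao} are
\begin{equation}\label{eq:kernels}
\Sigma^2=T(0),\qquad \Sigma^{\ell+1}=T(\Sigma^\ell)\quad(\ell\ge2).
\end{equation}
We use \eqref{eq:kernels} only as a definition. The entry $\Sigma^\ell_{ab}=\Sigma^\ell(x_a,x_b)$ depends on $x_a$ and $x_b$ alone.

Let $Z\in\R^{n\times m}$ have columns $z(x_1),\dots,z(x_m)$, and let $\zeta_n\in\R^m$ be its first row, written as a column vector. Define
\[
Q(Y)=\frac{\sigma_w^2}{n}\,\phi(Y)^T\phi(Y)\quad\text{for }Y\in\R^{n\times m},\qquad \hat\Sigma_n=Q(Z).
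\]
Thus $\zeta_n$ lists the pre-activations of the first neuron, and $\hat\Sigma_n$ is the empirical kernel.

\subsection{Clamping One Neuron}

Let $P=I-e_1e_1^T$. Holding the first pre-activation at a level $t\in\R$ turns \eqref{eq:z} into
\begin{equation}\label{eq:y}
y=PW\phi(y)+PUx+te_1 .
\end{equation}
If $(PW,PU)$ is stable, the right side is a contraction, so there is a unique solution $y$. The first rows of $W$ and $U$ do not occur in \eqref{eq:y}. The next lemma is deterministic and is the key to the proof.

\begin{lemma}\label{lem:clamp}
Let $(W,U)$ be stable, let $z$ and $y$ solve \eqref{eq:z} and \eqref{eq:y}, and let $s=(W\phi(y)+Ux)_1$ be the signal arriving at the clamped neuron. Then
\[
\norm{z-y}\le\frac{|s-t|}{1-\gamma},\qquad\text{and}\qquad z_1\le t\iff s\le t .
\]
\end{lemma}

Given $y$, the signal $s$ is Gaussian. The equivalence therefore gives the distribution function of $z_1$, while the norm bound shows that clamping has a negligible effect on the empirical kernel. Using one level for each input, we obtain the joint law.

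\begin{lemma}\label{lem:neuron}
We have $\norm{\hat\Sigma_n}\le K$ and $\E\norm{\zeta_n}^4\le K$. If $(\hat\Sigma_n,\zeta_n)$ converges in distribution to $(S,\zeta)$ along a subsequence, then the conditional law of $\zeta$ given $S$ is $\N(0,S+\Sigma^1)$.
\end{lemma}

\subsection{\texorpdfstring{$f_\theta$}{f} as a Gaussian Process}

The limit $S$ in Lemma~\ref{lem:neuron} might be random. However, $\hat\Sigma_n$ is an average over exchangeable neurons, so it equals the conditional expectation of $\sigma_w^2\phi(\zeta_n)\phi(\zeta_n)^T$ given $\hat\Sigma_n$. In the limit this reads $S=T(S)$. By the following lemma, only one matrix can satisfy this equation.

\begin{lemma}\label{lem:kernel}
If $S$ is positive semidefinite and $T(S)=S$, then $\Sigma^\ell\to S$ as $\ell\to\infty$.
\end{lemma}

This leads to the main theorem. It is proved, together with Proposition~\ref{prop:posed} and the three lemmas, in Appendix~\ref{app:main}.

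\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume}. The limit $\Sigma^*(x,x')=\lim_{\ell\to\infty}\Sigma^\ell(x,x')$ exists for all $x,x'\in\R^{n_{in}}$. On every finite set of inputs, $\Sigma^*$ is the unique fixed point of $T$, and $\hat\Sigma_n\to\Sigma^*$ in probability. As $n\to\infty$, the outputs $f_{\theta,1},\dots,f_{\theta,n_{out}}$ converge jointly, in finite-dimensional distributions, to i.i.d.\ centered Gaussian processes with covariance function $(\sigma_v^2/\sigma_w^2)\,\Sigma^*$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~4.4]{gao}, which assumes $2\sqrt2\sigma_w<1$ and has the same mode of convergence. The factor $\sigma_v^2/\sigma_w^2$ comes from the readout and is suppressed there. The Lipschitz constant $1$ is the normalization used in \cite[Appendix~F]{gao}. For a $\lambda$-Lipschitz activation, replacing $(\phi,W,V)$ by $(\phi/\lambda,\lambda W,\lambda V)$ leaves $f_\theta$ unchanged, so our condition becomes $2\lambda\sigma_w<1$.
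\end{remark}

The proof never uses the rotation invariance of $W$. One application of the central limit theorem, carried out in Appendix~\ref{app:universal}, extends it to other weights.

\begin{corollary}\label{cor:universal}
Theorem~\ref{thm:main} remains true if $W_{ij}=\sigma_w\xi_{ij}/\sqrt n$, where the $\xi_{ij}$ are i.i.d.\ from a fixed law with mean $0$, variance $1$ and finite fourth moment, and are independent of the Gaussian matrices $U$ and $V$.
\end{corollary}

\subsection{The Limits of Depth and Width}

In \cite[Lemma~4.1]{gao}, the almost sure exchange of the two limits is a step toward the Gaussian process limit. We do not need the exchange, but it is of interest in itself, and Appendix~\ref{app:commute} derives it by clamping as well.

\begin{theorem}\label{thm:commute}
Assume \eqref{eq:assume}, and let the networks of all widths be defined on one probability space. Fix $x,x'$ and put $A_{n,\ell}=\frac{\sigma_w^2}{n}\inn{h^\ell(x)}{h^\ell(x')}$. Almost surely, $\lim_nA_{n,\ell}=\Sigma^{\ell+1}(x,x')$ for every $\ell\ge1$, and
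\[
\lim_{\ell\to\infty}\lim_{n\to\infty}A_{n,\ell}
=\lim_{n\to\infty}\lim_{\ell\to\infty}A_{n,\ell}
=\lim_{\ell,n\to\infty}A_{n,\ell}=\Sigma^*(x,x').
\]
\end{theorem}

\subsection{The Strict Positive Definiteness of \texorpdfstring{$\Sigma^*$}{the Kernel}}

According to \cite[Theorem~4.5]{gao}, $\Sigma^*$ is strictly positive definite on the sphere for every non-polynomial Lipschitz activation. This statement needs an exception. If $\phi$ is odd, as $\tanh$ is, then $f_\theta(-x)=-f_\theta(x)$, and the covariance matrix on $\{x,-x\}$ is singular. Parity obstructions of this kind are known for shallow networks \cite{benson}. Appendix~\ref{app:pd} shows that there is no other exception.

\begin{theorem}\label{thm:pd}
Assume \eqref{eq:assume}, let $\phi$ be non-polynomial, and let $x_1,\dots,x_m$ be distinct unit vectors. The matrix $[\Sigma^*(x_a,x_b)]$ is singular if and only if $\phi$ is odd and $x_a=-x_b$ for some $a,b$.
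\end{theorem}

\section{Conclusion and Future Work}

The NNGP correspondence for DEQs follows from one inequality for a clamped neuron, the symmetry between neurons, and the uniqueness of a kernel fixed point. The argument passes through subsequences and gives no rate in the width, so a quantitative version would be useful. Also, Lemma~\ref{lem:kernel} holds whenever $\sigma_w<1$, whereas our construction of the equilibrium and Lemma~\ref{lem:clamp} use $2\sigma_w<1$. We leave the range in between to future work.

\appendix

\section{Useful Mathematical Results}

Of the results below, the proof of Theorem~\ref{thm:main} uses only the first. The other three are used in Appendices~\ref{app:universal}, \ref{app:commute} and~\ref{app:pd}, respectively.

\begin{theorem}[{\cite[Theorem~II.13]{ds}}]\label{thm:norm}
If $G\in\R^{n\times k}$ has i.i.d.\ standard Gaussian entries, then $\P(\norm{G}>\sqrt n+\sqrt k+r)\le e^{-r^2/2}$ for all $r\ge0$.
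\end{theorem}

\begin{theorem}[\cite{ybk}]\label{thm:ybk}
If $G\in\R^{n\times n}$ has i.i.d.\ entries from a fixed law with mean $0$, variance $1$ and finite fourth moment, then $\norm{G}/\sqrt n\to2$ in probability.
\end{theorem}

\begin{theorem}[{\cite[Theorem~5.6]{blm}}]\label{thm:conc}
If $g$ is a standard Gaussian vector and $A$ is a real $L$-Lipschitz function, then $\P(|A(g)-\E A(g)|>r)\le2e^{-r^2/(2L^2)}$ for all $r\ge0$.
\end{theorem}

\begin{theorem}[Hermite expansion; see \cite{daniely}]\label{thm:hermite}
Let $\mu\in L^2(\N(0,1))$ have coefficients $\alpha_0,\alpha_1,\dots$ in the orthonormal basis of Hermite polynomials. If $g,g'$ are jointly Gaussian standard variables with correlation $r$, then $\E\,\mu(g)\mu(g')=\sum_{k\ge0}\alpha_k^2r^k$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:posed}}

Apply Theorem~\ref{thm:norm} to the rescaled matrices, with $r=(\gamma/\sigma_w-2)\sqrt n$ for $W$ and $r=\sqrt n/2$ for $U$. This bounds $\P(\cE_n)$ for $n\ge4n_{in}$. A $\gamma$-contraction $M$ of $\R^n$ has a unique fixed point, whose norm is at most $\norm{M(0)}/(1-\gamma)$. On $\cE_n$ this applies to \eqref{eq:z}, so $z(x)$ and $\phi(z(x))$ have norm at most $K\sqrt n$. Finally, $\phi(z(x))$ is fixed by the $\gamma$-contraction $h\mapsto\phi(Wh+Ux)$, whose iterates from $0$ are the $h^\ell(x)$. \qed

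\subsection{Proof of Lemma~\ref{lem:clamp}}

Equation \eqref{eq:y} says that $y_1=t$ and $y=W\phi(y)+Ux-(s-t)e_1$. Subtracting from \eqref{eq:z},
\begin{equation}\label{eq:diff}
z-y=W\big(\phi(z)-\phi(y)\big)+(s-t)e_1 .
\end{equation}
Take the inner product with $z-y$. Since $\norm{W}\le\gamma$ and $\phi$ is $1$-Lipschitz,
\[
(1-\gamma)\norm{z-y}^2\le(s-t)(z_1-t).
\]
The norm bound follows from $|z_1-t|\le\norm{z-y}$. If $z\ne y$, then $s-t$ and $z_1-t$ are nonzero and have the same sign. If $z=y$, then $z_1=t$, and $s=t$ by \eqref{eq:diff}. \qed

\subsection{Proof of Lemma~\ref{lem:neuron}}

Proposition~\ref{prop:posed} gives $\norm{\hat\Sigma_n}\le K$. Fix $t\in\R^m$; constants may now depend on $t$. If $(PW,PU)$ is stable, let column $a$ of $Y\in\R^{n\times m}$ solve \eqref{eq:y} with input $x_a$ and level $t_a$. Otherwise let $Y=0$. The fixed-point bound used for $z$ also gives $\norm{Y}_F\le K\sqrt n$.

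Let $s\in\R^m$ be the first row of $W\phi(Y)+UX$. Since $Y$ is independent of the first rows of $W$ and $U$,
\begin{equation}\label{eq:cond}
s\mid Y\ \sim\ \N\big(0,\,Q(Y)+\Sigma^1\big).
\end{equation}
In particular $\E\norm{s}^4\le K$. On $\cE_n$ the pair $(PW,PU)$ is also stable, and Lemma~\ref{lem:clamp}, applied to each column, gives
\begin{equation}\label{eq:switch}
\norm{Z-Y}_F\le\frac{\norm{s-t}}{1-\gamma},\qquad \zeta_n\le t\iff s\le t,
\end{equation}
where vectors are compared coordinatewise.

For $t=0$ the first row of $Y$ vanishes, so $\norm{\zeta_n}\le\norm{s}/(1-\gamma)$ on $\cE_n$. As $\zeta_n=0$ off $\cE_n$, we get $\E\norm{\zeta_n}^4\le K$. For any $t$, on $\cE_n$,
\begin{equation}\label{eq:gram}
\norm{Q(Z)-Q(Y)}_F\le\frac{\sigma_w^2}{n}\big(\norm{\phi(Z)}_F+\norm{\phi(Y)}_F\big)\norm{Z-Y}_F\le\frac{K}{\sqrt n}\norm{Z-Y}_F .
\end{equation}
With \eqref{eq:switch}, this shows that $\hat\Sigma_n-Q(Y)\to0$ in probability.

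Let $F(R,\cdot)$ be the distribution function of $\N(0,R+\Sigma^1)$, and let $\psi$ be a bounded Lipschitz function of a matrix. By \eqref{eq:switch} and then \eqref{eq:cond},
\begin{equation}\label{eq:cdf}
\begin{aligned}
\E\big[\psi(\hat\Sigma_n)\one\{\zeta_n\le t\}\big]
&=\E\big[\psi(Q(Y))\one\{s\le t\}\big]+o(1)\\
&=\E\big[\psi(Q(Y))\,F(Q(Y),t)\big]+o(1).
\end{aligned}
\end{equation}
Suppose that no $t_a$ is zero or an atom of the $a$-th coordinate of $\zeta$. A centered Gaussian law is weakly continuous in its covariance, and its coordinates have no atom other than $0$. Hence $F(\cdot,t)$ is continuous on all positive semidefinite matrices, singular ones included. Along the given subsequence $Q(Y)$ converges in distribution to $S$, so \eqref{eq:cdf} yields
\[
\E\big[\psi(S)\one\{\zeta\le t\}\big]=\E\big[\psi(S)F(S,t)\big].
\]
Only countably many values of each $t_a$ were excluded, so right continuity extends this identity to all $t$. It is the asserted conditional law. \qed

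\subsection{Proof of Lemma~\ref{lem:kernel}}

We use a standard device (compare \cite{gelbrich}): a random pair can be replaced by a Gaussian pair with the same second moments. Let $g,g'\in\R^m$ be centered and jointly Gaussian with covariances $R,R'$, and let $b\sim\N(0,\Sigma^1)$ be independent of them. Let $(\tilde g,\tilde g')$ be the centered Gaussian pair whose covariance is the second-moment matrix of $\sigma_w(\phi(g+b),\phi(g'+b))$. Then $\tilde g,\tilde g'$ have covariances $T(R),T(R')$, and
\[
\E\norm{\tilde g-\tilde g'}^2=\sigma_w^2\,\E\norm{\phi(g+b)-\phi(g'+b)}^2\le\sigma_w^2\,\E\norm{g-g'}^2 .
\]
Start from $g=0$ and $g'\sim\N(0,S)$, and repeat $\ell$ times. The resulting vectors have covariances $\Sigma^{\ell+1}$ and $S$, and their mean squared distance is at most $\sigma_w^{2\ell}\tr S$. By Cauchy--Schwarz, $\norm{\Sigma^{\ell+1}-S}_F\le3\sigma_w^\ell\tr S\to0$. \qed

\subsection{Completing the Proof}

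For a permutation matrix $\Pi$, the map $(W,U)\mapsto(\Pi W\Pi^T,\Pi U)$ preserves the law of the weights and the event $\cE_n$. It sends $Z$ to $\Pi Z$ and leaves $\hat\Sigma_n$ unchanged. Since $\hat\Sigma_n$ is an average over the rows of $Z$, every bounded Lipschitz $\psi$ satisfies
\begin{equation}\label{eq:exch}
\E\big[\psi(\hat\Sigma_n)\,\hat\Sigma_n\big]=\sigma_w^2\,\E\big[\psi(\hat\Sigma_n)\,\phi(\zeta_n)\phi(\zeta_n)^T\big].
\end{equation}
By Lemma~\ref{lem:neuron}, the pairs $(\hat\Sigma_n,\zeta_n)$ are tight, and both integrands are bounded in $L^2$, hence uniformly integrable. For any subsequential limit $(S,\zeta)$, the conditional law in that lemma therefore gives
\[
\E[\psi(S)S]=\sigma_w^2\,\E\big[\psi(S)\phi(\zeta)\phi(\zeta)^T\big]=\E[\psi(S)T(S)].
\]
As $\psi$ is arbitrary, $S=T(S)$ almost surely. In particular $T$ has a fixed point. By Lemma~\ref{lem:kernel}, the limit $\Sigma^*=\lim_\ell\Sigma^\ell$ exists and is the only fixed point. Thus $S=\Sigma^*$ almost surely for every subsequential limit, and so $\hat\Sigma_n\to\Sigma^*$ in probability.

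Given $(W,U)$, the vectors $f_k=(f_{\theta,k}(x_a))_{a\le m}$ for $k\le n_{out}$ are the rows of $V\phi(Z)$, and are i.i.d.\ with law $\N(0,(\sigma_v^2/\sigma_w^2)\hat\Sigma_n)$. For any $\lambda_1,\dots,\lambda_{n_{out}}\in\R^m$, bounded convergence gives
\[
\E\exp\Big(i\sum_k\inn{\lambda_k}{f_k}\Big)
=\E\exp\Big(-\frac{\sigma_v^2}{2\sigma_w^2}\sum_k\lambda_k^T\hat\Sigma_n\lambda_k\Big)
\longrightarrow\exp\Big(-\frac{\sigma_v^2}{2\sigma_w^2}\sum_k\lambda_k^T\Sigma^*\lambda_k\Big).
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Proof of Corollary~\ref{cor:universal}}\label{app:universal}

Appendix~\ref{app:main} used the Gaussian law of $W$ in two places. The first is $\P(\cE_n)\to1$, which now follows from Theorem~\ref{thm:ybk}. The second is \eqref{eq:cond}, which served to bound $\E\norm{s}^4$ and to obtain the last line of \eqref{eq:cdf}.

The moment bound persists, because $\E(\sum_jv_j\xi_{1j})^4\le(3+\E\xi_{11}^4)\norm{v}^4$ for every fixed $v$. So $\E\norm{\zeta_n}^4\le K$ as before, and by symmetry $\E\max_{i,a}|Z_{ia}|^4\le Kn$. Together with \eqref{eq:switch}, this gives $\max_{i,a}|\phi(Y_{ia})|/\sqrt n\to0$ in probability.

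Consider deterministic matrices $Y$ for which this maximum tends to $0$ and $Q(Y)\to R$. By Lindeberg's central limit theorem, the first row of $W\phi(Y)+UX$ converges in distribution to $\N(0,R+\Sigma^1)$. For the random $Y$, the matrix $Q(Y)$ is bounded, so passing to subsequences shows that $\P(s\le t\mid Y)-F(Q(Y),t)\to0$ in probability whenever no $t_a$ is zero. Hence \eqref{eq:cdf} holds for these $t$, and the rest of the proof is unchanged. \qed

\section{Proof of Theorem~\ref{thm:commute}}\label{app:commute}

\subsection{Fixed Depth}

On $\cE_n$, let $Z^\ell$ have columns $Wh^{\ell-1}(x_a)+Ux_a$. Off $\cE_n$, let $Z^\ell=0$. Write $\zeta^\ell$ for its first row. We show by induction that $\E\norm{\zeta^\ell}^4\le K$ and $Q(Z^\ell)\to\Sigma^{\ell+1}$ in probability. In this subsection constants may depend on $\ell$. The case $\ell=1$ follows from the law of large numbers for the rows of $UX$.

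Assume the claim up to depth $\ell$. Given levels $\tau=(\tau^1,\dots,\tau^\ell)\in(\R^m)^\ell$, put $\tau^{\ell+1}=0$ and clamp the first neuron in every layer:
\[
Y^1(\tau)=PUX+e_1(\tau^1)^T,\qquad Y^k(\tau)=PW\phi(Y^{k-1}(\tau))+PUX+e_1(\tau^k)^T
\]
for $2\le k\le\ell+1$. Set these matrices to $0$ if $(PW,PU)$ is not stable. They are functions of $(PW,PU)$, they are $K$-Lipschitz in $\tau$, and $\norm{Y^k(0)}_F\le K\sqrt n$. Let $s(\tau)$ be the first row of $W\phi(Y^\ell(\tau))+UX$, and let $\hat\tau=(\zeta^1,\dots,\zeta^\ell)$. On $\cE_n$, the map $s$ is $K$-Lipschitz, and
\[
Z^\ell=Y^\ell(\hat\tau),\qquad \zeta^{\ell+1}=s(\hat\tau),\qquad Z^{\ell+1}=Y^{\ell+1}(\hat\tau)+e_1(\zeta^{\ell+1})^T .
\]
Given $(PW,PU)$, the vector $s(0)$ has law $\N(0,Q(Y^\ell(0))+\Sigma^1)$. The bound $\norm{\zeta^{\ell+1}}\le\norm{s(0)}+K\norm{\hat\tau}$ thus gives the fourth moment. As in \eqref{eq:gram}, it follows that $Q(Z^k)-Q(Y^k(0))\to0$ in probability for $k=\ell$ and $k=\ell+1$.

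For each fixed $\tau$, independence gives $\E\norm{s(\tau)-s(0)}^2\le K\norm{\tau}^2/n$. By the Lipschitz bound and a finite net, $s(\tau)-s(0)\to0$ in probability uniformly on bounded sets. Since $\hat\tau$ is tight, $\zeta^{\ell+1}-s(0)\to0$ in probability.

The conditional covariance of $s(0)$ tends in probability to the constant $\Sigma^{\ell+1}+\Sigma^1$, and $Q(Y^{\ell+1}(0))$ is a function of $(PW,PU)$. So in any subsequential limit $(S,\zeta)$ of $(Q(Z^{\ell+1}),\zeta^{\ell+1})$, the vector $\zeta$ is independent of $S$ and has law $\N(0,\Sigma^{\ell+1}+\Sigma^1)$. Identity \eqref{eq:exch} also holds for $Z^{\ell+1}$, and in the limit it gives $S=T(\Sigma^{\ell+1})=\Sigma^{\ell+2}$. This completes the induction.

\subsection{Almost Sure Convergence}

Let $G=(\sqrt n\,W/\sigma_w,\sqrt{n_{in}}\,U/\sigma_u)$, which has i.i.d.\ standard Gaussian entries. For a stable pair, Proposition~\ref{prop:posed} gives $\norm{h^\ell}\le K\sqrt n$. For two stable pairs, the second marked by bars, we therefore have
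\[
\norm{h^\ell-\bar h^\ell}\le\gamma\norm{h^{\ell-1}-\bar h^{\ell-1}}+K\norm{G-\bar G}_F .
\]
So $A_{n,\ell}$ is a $(K/\sqrt n)$-Lipschitz function of $G$ on the stable set. Extend it to a function $\tilde A_{n,\ell}$ of all $G$ with the same Lipschitz constant. By Theorem~\ref{thm:conc} and the Borel--Cantelli lemma, $\tilde A_{n,\ell}-\E\tilde A_{n,\ell}\to0$ almost surely. Also, almost surely $\cE_n$ holds for all large $n$, and then $\tilde A_{n,\ell}=A_{n,\ell}$. The previous subsection identifies the limit of $\E\tilde A_{n,\ell}$, and we conclude that $A_{n,\ell}\to\Sigma^{\ell+1}(x,x')$ almost surely.

\subsection{The Three Limits}

The first iterated limit is now $\lim_\ell\Sigma^{\ell+1}(x,x')=\Sigma^*(x,x')$. On $\cE_n$, Proposition~\ref{prop:posed} shows that $\lim_\ell A_{n,\ell}$ exists and that $|A_{n,\ell}-A_{n,L}|\le K\gamma^L$ for $\ell\ge L$, with $K$ independent of $\ell$ and $L$. Hence, almost surely, for every $L$,
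\[
\limsup_{n\to\infty}\ \sup_{\ell\ge L}|A_{n,\ell}-\Sigma^*(x,x')|\le K\gamma^L+|\Sigma^{L+1}(x,x')-\Sigma^*(x,x')| .
\]
Letting $L\to\infty$ gives the other iterated limit and the double limit. \qed

\section{Proof of Theorem~\ref{thm:pd}}\label{app:pd}

If $\phi$ is odd and $x_a=-x_b$, then $h^*(x_a)=-h^*(x_b)$. So $\hat\Sigma_n(e_a+e_b)=0$ for all $n$, and $\Sigma^*$ is singular.

For the converse we use entrywise powers of a correlation matrix, as in \cite{nguyen,ling}. Let $u\sim\N(0,\Sigma^*+\Sigma^1)$. The recursion for $\Sigma^\ell(x,x)$ depends only on $\norm{x}$, so all the $u_a$ have the same variance $q>0$. Let $\rho$ be their correlation matrix. The equation $\Sigma^*=T(\Sigma^*)$ gives
\[
2q(1\pm\rho_{ab})=\E(u_a\pm u_b)^2=\frac{\sigma_u^2}{n_{in}}\norm{x_a\pm x_b}^2+\sigma_w^2\,\E\big(\phi(u_a)\pm\phi(u_b)\big)^2 .
\]
For $a\ne b$, the minus sign shows that $\rho_{ab}<1$. If $\rho_{ab}=-1$, then $u_b=-u_a$, and the plus sign shows that $x_a=-x_b$ and $\phi(u_a)+\phi(-u_a)=0$ almost surely. By continuity, $\phi$ is then odd.

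Outside the exceptional case we thus have $|\rho_{ab}|<1$ for all $a\ne b$, so the entrywise powers $\rho^{\circ k}$ tend to the identity. They are positive semidefinite for all $k$ by the Schur product theorem, and positive definite for large $k$. Theorem~\ref{thm:hermite}, applied to $\mu(r)=\phi(\sqrt q\,r)$, gives
\[
\Sigma^*=T(\Sigma^*)=\sigma_w^2\sum_{k\ge0}\alpha_k^2\,\rho^{\circ k}.
\]
Since $\phi$ is continuous and non-polynomial, infinitely many $\alpha_k$ are nonzero. Hence $\Sigma^*$ is positive definite. \qed

\end{document}
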